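# Where the Spurious Component Goes: The Bias of Penalized Maximum Likelihood in Poorly Separated Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal mixtures with unequal variances are commonly estimated with a variance penalty of strength $N^{-\alpha}$, where $\alpha$ is $1/2$ or $1$. This paper characterizes the global maximizer of the penalized likelihood when the separation $\eta$ between two components is small. There is a sharp sample-size threshold, of order $\eta^{-8}\log(1/\eta)$ for equal weights and $\eta^{-6}\log(1/\eta)$ otherwise, below which one fitted component collapses to a spike. For $\alpha<2$ the spike avoids the extreme observations: its location is asymptotically uniform between $\pm\sqrt{(2-\alpha)\log N}$. The bias of the ordered means therefore grows like $\frac14\sqrt{(2-\alpha)\log N}$ until the threshold is reached. For $\alpha>2$, apart from a sequence of boundary values, the spike sits on a bounded number of observations, whose size and location have an explicit discrete limit law. In both regimes I also derive the Gumbel limit of the penalized likelihood ratio, with no restriction on weights, means, or variances.

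## 1 Introduction

The likelihood of a normal mixture with unequal variances is unbounded (Day, 1969). A standard remedy is to subtract $a\sum_g(\sigma_g^{-2}+\log\sigma_g^2)$ from the log likelihood, with $a=N^{-1/2}$ or $a=N^{-1}$. The resulting estimator is consistent and asymptotically efficient for any fixed mixture with distinct components (Chen, Tan and Zhang, 2008; Chen and Tan, 2009).

Langevin (2026) simulates this estimator and finds that, when the components overlap strongly, the bias of the estimated means *increases* with the sample size. His explanation is that natural outliers capture one component until $N$ passes some threshold $N^*$. He leaves both the size of the bias and the value of $N^*$ undetermined.

This paper asks where the spurious component is located when the penalized likelihood is maximized globally. Consistency theory is silent on this point, because a component of vanishing weight can be anywhere. Yet its location determines the bias of the reported means.

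The first contribution is a sharp threshold. A spike fitted to noise gains about $(\alpha/2)\log N$ in log likelihood when $a=N^{-\alpha}$. The true mixture gains about $ND$, where $D$ is its Kullback–Leibler divergence from the closest normal density. I show that the larger of these two gains decides the form of the estimate, and I derive the probability of each outcome within the transition window.

The second contribution is the limit law of the spike. Under the penalties used in practice, it absorbs a number of observations that grows like a power of $N$, and it lies uniformly on a central portion of the sample range. Bounded clusters take over only when $\alpha>2$, and the most extreme observation wins with probability tending to one when $\alpha>4$. These laws give the bias with its exact constant. They confirm the growing bias and the threshold that Langevin describes, but show that, for his penalty, outliers are not the asymptotic cause.

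Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Related Literature

**Penalized Normal Mixtures.** Spurious maximizers built on a few close observations were noted by Day (1969) and motivated the constraints of Hathaway (1985). Chen, Tan and Zhang (2008) and Chen and Tan (2009) prove consistency of the penalized estimator of the mixing distribution. Chen and Li (2009) and Kasahara and Shimotsu (2019) obtain limit laws for tests with unequal variances by keeping the weights away from zero. The maximizer studied here lies in the region that these tests exclude.

**Divergent Likelihood Ratios.** With known variances and an unbounded mean, the likelihood ratio for homogeneity diverges at rate $\log\log N$ and has a Gumbel limit (Hartigan, 1985; Bickel and Chernoff, 1993; Liu and Shao, 2004). Hall and Stewart (2005) and Azaïs, Gassiat and Mercadier (2006) study the resulting loss of power. These are the closest results to mine. With free variances the rate becomes $\log N$, and spikes in the bulk tie with spikes on outliers to first order, so the location is decided by second-order terms. I am not aware of an earlier limit law for the unrestricted statistic, the spurious location, or the bias in this model.

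**Weak Separation.** Nguyen, Le, Rinaldo and Ho (2026) give separation-dependent convergence rates for maximum likelihood with known covariance and means in a compact set. Those two restrictions rule out the effects described below.

## 3 Penalized Estimation of Poorly Separated Mixtures

### 3.1 General Setup and Notation

Let $\phi_{\mu,\sigma}$ denote the $\mathcal N(\mu,\sigma^2)$ density, with $\phi=\phi_{0,1}$ and distribution function $\Phi$. Write $L=\log N$. The objective is

$$\tilde l(\xi)=\sum_{i=1}^N\log\Big(\sum_{g=1}^2\pi_g\phi_{\mu_g,\sigma_g}(y_i)\Big)-a\sum_{g=1}^2\big(\sigma_g^{-2}+\log\sigma_g^2-1\big).$$

The estimator $\hat\xi$ is any measurable global maximizer over $\pi_1=1-\pi_2\in[0,1]$, $\sigma_g>0$, and means in the sample range. The last condition is harmless, since moving a mean into the sample range cannot lower $\tilde l$. Components are labeled so that $\hat\sigma_1\le\hat\sigma_2$. The penalized log likelihood ratio is

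$$T_N=\tilde l(\hat\xi)-\max_{\mu,\sigma}\sum_i\log\phi_{\mu,\sigma}(y_i).$$

**Assumption 1.**

*(i) The $y_i$ are independent with density $f^0=\pi^0_1\phi_{\mu^0_1,1}+\pi^0_2\phi_{\mu^0_2,1}$, where $\pi_1^0\in(0,1)$ is fixed, $\mu_1^0=\pi_2^0\eta$, and $\mu_2^0=-\pi_1^0\eta$.*

*(ii) $N\to\infty$ and $\eta\to0$, with $\eta\ge0$.*

*(iii) $a=N^{-\alpha}$ for a fixed $\alpha>0$ that is neither $2$ nor of the form $2n/(n-1)$ for an integer $n\ge2$.*

Part (i) is the model of Example 1 in Langevin (2026), centered at zero. Part (ii) imposes no relation between $N$ and $\eta$, and it includes the homogeneous case $\eta=0$. Part (iii) covers both recommended penalties. It omits the boundary values $4,3,8/3,\dots$ and their limit $2$, about which I make no claim.

Let $v=1+\pi_1^0\pi_2^0\eta^2$ be the variance of $y_i$, and let $D=\int f^0\log(f^0/\phi_{0,\sqrt v})$. The leading standardized cumulant beyond the variance has order $r$ and value $\kappa$, where

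$$(r,\kappa)=\begin{cases}\big(3,\ \pi_1^0\pi_2^0(\pi_2^0-\pi_1^0)\eta^3v^{-3/2}\big)&\text{if }\pi_1^0\ne1/2,\\ \big(4,\ -\eta^4/(8v^2)\big)&\text{if }\pi_1^0=1/2.\end{cases}$$

Lemma S.1 shows that $D\sim\kappa^2/(2\,r!)$. Finally, define

$$\Delta_N=\frac{\alpha L/2-ND}{\sqrt{\alpha L}}.$$

### 3.2 The Threshold

**Theorem 1.** *Let Assumption 1 hold. Then*

$$\mathbb P[\hat\sigma_1<1/2]=\Phi(\Delta_N)+o(1).$$

*On this event, $\hat\pi_1+\hat\sigma_1+|\hat\mu_2|+|\hat\sigma_2-1|=o_P(1)$. On its complement, $|\hat\mu_g|+|\hat\sigma_g-1|=o_P(1)$ for both components.*

For $\eta>0$, let $N^*$ be the larger root of $ND=(\alpha/2)\log N$. Collapse has limiting probability one if $\limsup N/N^*<1$, and zero if $\liminf N/N^*>1$. Moreover,

$$N^*\sim2\alpha\,r\,r!\,\kappa^{-2}\log(1/\eta).$$

For equal weights and $\alpha=1/2$, this is $6144\,\eta^{-8}\log(1/\eta)$.

**Remark 1.** Above the threshold, the errors in all means and variances tend to zero. The theorem does not assert that they are small relative to $\eta$.

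### 3.3 Location of the Spurious Component

A component of width $\sigma$ pays a penalty of about $a/\sigma^2$, so widths of order $\sqrt a$ are nearly free. A central window of that width contains about $N^{1-\alpha/2}$ observations, which explains the change at $\alpha=2$. In what follows, $\mathcal G$ has the Gumbel distribution function $\exp(-e^{-\tau})$.

**Theorem 2.** *Let Assumption 1 hold with $\alpha<2$ and $\Delta_N\to\infty$, and set*

$$t_N=\log\frac{\sqrt{\alpha(2-\alpha)}\,L}{4\pi\sqrt{2a}}.$$

*Then*

$$\Big(T_N-t_N,\ \frac{\hat\mu_1}{\sqrt L},\ \frac{2a}{\hat\sigma_1^2},\ \frac{\log(N\hat\pi_1)}{L}\Big)\xrightarrow{d}\Big(\mathcal G,\ U,\ \chi_1^2,\ \frac{2-\alpha-U^2}{4}\Big),$$

*where $U$ is uniform on $[-\sqrt{2-\alpha},\sqrt{2-\alpha}]$, and $\mathcal G$, $U$, and $\chi^2_1$ are independent.*

The sample extremes are near $\pm\sqrt{2L}$. Hence at least $N^{\alpha/2-o_P(1)}$ observations lie farther from the center than the spike.

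For $\alpha>2$ and integers $1\le n<\alpha/(\alpha-2)$, define

$$q_n=\sqrt{2-\alpha+\alpha/n},\qquad A_n=\frac{\sqrt n\,\{n^3/(2e^3)\}^{n/2}}{n!\,\Gamma(n/2+1)\,q_n},\qquad A=\sum_nA_n.$$

**Theorem 3.** *Let Assumption 1 hold with $\alpha>2$ and $\Delta_N\to\infty$, and set $t_N=\log(A/\sqrt{2aL})$. Then*

$$\big(T_N-t_N,\ \hat\mu_1/\sqrt L,\ N\hat\pi_1\big)\xrightarrow{d}(\mathcal G,U,K),$$

*where $(U,K)$ is independent of $\mathcal G$ and takes each of the values $(q_n,n)$ and $(-q_n,n)$ with probability $A_n/(2A)$. If $\alpha>4$, then $K=1$ and $\hat\mu_1$ is within $o_P(1)$ of the observation with the largest absolute value.*

**Remark 2.** With $\eta=0$, Theorems 2 and 3 give the null distribution of the unrestricted penalized likelihood ratio test of homogeneity.

### 3.4 Bias of the Estimated Means

Following Langevin (2026), I resolve label switching by sorting the means. Let $\hat\mu_+=\max_g\hat\mu_g$ and $\hat\mu_-=\min_g\hat\mu_g$, and define

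$$B(\alpha)=\mathbb E[\max(U,0)]=\begin{cases}\sqrt{2-\alpha}/4&\text{if }\alpha<2,\\ \sum_nA_nq_n/(2A)&\text{if }\alpha>2.\end{cases}$$

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $\Delta_N\to\infty$, then $\mathbb E[\hat\mu_+-\mu_1^0]\sim B(\alpha)\sqrt{\log N}$ and $\mathbb E[\hat\mu_--\mu_2^0]\sim-B(\alpha)\sqrt{\log N}$.*

*(ii) If $\Delta_N\to-\infty$, both biases are $o(\sqrt{\log N})$.*

*(iii) As $\eta\downarrow0$, $\ \sup_N\mathbb E[\hat\mu_+-\mu_1^0]\sim B(\alpha)\sqrt{2r\log(1/\eta)}$.*

Thus the largest bias over all sample sizes diverges as the components approach each other. This is compatible with consistency of the estimated mixing distribution, because the spike has vanishing weight.

**Remark 3.** Langevin's two main designs have equal weights, $\alpha=1/2$, and $\eta\in\{0.5,1.5\}$. Solving $N\kappa^2/48=(\log N)/4$ gives about $3.8\times10^6$ and $1.3\times10^3$. He reports a bias that tends to grow up to $N=10^4$ in the first design, and a threshold between $10^3$ and $10^4$ in the second. The agreement is only indicative. Terms of order $\log\log N$ matter at these sample sizes, and his EM runs start from the truth or from tail splits, so they need not find the global maximizer.

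## 4 Conclusion

A vanishing variance penalty bounds the mixture likelihood, but it still rewards a spike by about $\frac12\log(1/a)$. Until the true mixture earns more than this, the global maximizer is a spike, and additional data move it farther from the center. Under the recommended penalties the spike is fitted to an ordinary local excess of observations, far from the sample extremes. Extensions to more components and to multivariate outcomes remain open.

## A Appendix - Proofs

The main results are proved first. The auxiliary Lemmas S.1–S.8 follow, and each of them uses only earlier lemmas.

### A.1 Conventions

Positive constants $c,C$ do not depend on $N$ or $\eta$, and inequalities hold for large $N$. I pass to subsequences when separating cases.

Divide the data by $\sqrt v$, so that $f^0$ has mean zero and variance one, and write $a$ for $a/v$. Since $v\to1$, this changes none of the limits. The penalty on each component is then nonnegative, vanishes at the truth, and equals $a/\sigma^2+o(1)$ uniformly on $N^{-1-\alpha}\le\sigma\le2$. The first-order conditions show that $N\hat\pi_g$ is the sum of the posterior probabilities of component $g$. They also give $\hat\sigma_g^2\ge2a/(N+2)$, so $\hat\sigma_g\ge N^{-1-\alpha}$.

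Let $\hat f$ be the fitted density, abbreviate $\phi_g=\phi_{\mu_g,\sigma_g}$, and put

$$\Lambda(f)=\sum_i\log\frac{f(y_i)}{\phi(y_i)},\qquad H^2(f)=\int(\sqrt f-\sqrt{f^0})^2,\qquad s=L^{-12},\qquad\mathcal S=\{\hat\sigma_1\le s\}.$$

The sample mean and variance are within $O_P(N^{-1/2})$ of $(0,1)$. Hence $\Lambda_1:=\max_{\mu,\sigma}\Lambda(\phi_{\mu,\sigma})=O_P(1)$.

On $\mathcal D=\{|\mu|\le2\sqrt L,\ N^{-1-\alpha}\le\sigma\le s\}$, the gain of a spike of weight $k/N$ is

$$G(k,\mu,\sigma)=\sum_i\log(1+x_i)-k,\qquad x_i=\frac{k\phi_{\mu,\sigma}(y_i)}{Nf^0(y_i)}.$$

Write $w_i=x_i/(1+x_i)$. The function $G$ is concave in $k\ge0$. Its maximum $G^*(\mu,\sigma)$ is attained at a point $k^*$ that satisfies $\sum_iw_i=k^*$. Let

$$M_N=\max_{\mathcal D}\,(G^*-a/\sigma^2).$$

A *near-maximizer* is a random $(k,\mu,\sigma)\in[0,N]\times\mathcal D$ with $G-a/\sigma^2\ge M_N-o_P(1)$.

I also use the local quantities

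$$m=N\sigma f^0(\mu),\qquad\theta=k/m,\qquad z_i=\frac{y_i-\mu}{\sigma},\qquad h(z)=\frac{\phi(z)f^0(\mu)}{f^0(\mu+\sigma z)},$$

so that $x_i=\theta h(z_i)$ and $\mathbb E\sum_ih(z_i)=m$. We have $|(\log f^0)'(y)|\le C(1+|y|)$ and $|(\log f^0)''|\le C$. Therefore $h$ is log-concave, and

$$\log\frac{f^0(\mu+\sigma z)}{f^0(\mu)}\ \text{ and its $z$-derivative are at most }L^{-11}(1+z^2)\text{ in absolute value.}\tag{1}$$

These facts and Lemma S.4 remain valid when $\mathcal D$ is enlarged to $|\mu|\le3\sqrt L$ and by constant factors in $\sigma$. I use this without comment.

### A.2 Theorem 1

*Proof.* Suppose first that $ND>L^4$. By Lemmas S.1, S.2(i), and S.3(i), the event $\mathcal S$ implies $ND\le CL^3$ outside a set of vanishing probability. Hence $\mathbb P[\mathcal S]\to0$, and also $\Phi(\Delta_N)\to0$.

Now let $ND\le L^4$. Lemmas S.7 and S.8 give $M_N=\alpha L/2+O_P(\log L)$. On $\mathcal S$, Lemma S.5 yields

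$$\Lambda(f^0)\le T_N+\Lambda_1\le\alpha L/2+O_P(\log L).$$

On $\mathcal S^c$, Lemmas S.5 and S.2(ii) yield

$$\alpha L/2-O_P(\log L)\le T_N\le\Lambda(f^0)+O_P(\log^2L).$$

If $ND/L\to\alpha/2$, Lemma S.1 shows that $(\Lambda(f^0)-ND)/\sqrt{\alpha L}$ is asymptotically standard normal. If $ND/L$ stays away from $\alpha/2$, Chebyshev's inequality applies. In both cases $\mathbb P[\mathcal S]=\Phi(\Delta_N)+o(1)$.

On $\mathcal S$, Lemma S.3(i) gives the stated behavior of the parameters. Consider $\mathcal S^c$. If $ND\le\alpha L/4$, this event has vanishing probability. Otherwise $N\kappa^2\ge cL$, so Lemma S.2(ii) gives $H(\hat f)=o_P(|\kappa|)$, and Lemma S.3(ii) shows that both components converge to $(0,1)$. In particular, $\mathcal S$ and $\{\hat\sigma_1<1/2\}$ differ by an event of vanishing probability. ∎

### A.3 Theorems 2 and 3

*Proof.* If $\Delta_N\to\infty$, then $ND\le L^4$ and $\mathbb P[\mathcal S]\to1$. By Lemma S.5, $T_N=M_N+o_P(1)$ and $(N\hat\pi_1,\hat\mu_1,\hat\sigma_1)$ is a near-maximizer. Lemmas S.7 and S.8 give the limits. ∎

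### A.4 Corollary 1

*Proof.* We have $|\hat\mu_g|\le\max_i|y_i|$ and $\mathbb E\max_iy_i^2\le CL$, so $\hat\mu_g/\sqrt L$ is uniformly integrable. Parts (i) and (ii) follow from Theorems 1–3.

For (iii), the choice $N=\lfloor N^*/2\rfloor$ gives the lower bound, since $\log N^*\sim2r\log(1/\eta)$. For the upper bound, take any $N=N(\eta)$. Bounded $N$ gives bounded bias, so let $N\to\infty$. There are three cases.

If $N\le2N^*$, consider the triple that equals $(N\hat\pi_1,\hat\mu_1,\hat\sigma_1)$ on $\mathcal S$ and attains $M_N$ on $\mathcal S^c$. It is a near-maximizer, and $\hat\mu_+=o_P(1)$ on $\mathcal S^c$. The bias is therefore at most $(B(\alpha)+o(1))\sqrt L$.

If $2N^*<N\le\eta^{-4r}$, part (ii) applies and $L\le4r\log(1/\eta)$.

If $N>\eta^{-4r}$, Lemma S.2(i) gives $NH^2(\hat f)\le L^6=o(N\kappa^2)$ with probability $1-O(L^{-2})$. Lemma S.3(ii) and the Cauchy–Schwarz inequality then give $\mathbb E|\hat\mu_+|\to0$. ∎

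### A.5 Lemma S.1

*Let $\mathrm{He}_r$ be the monic Hermite polynomial of degree $r$. Then*

$$\log(f^0/\phi)(y)=\kappa\,\mathrm{He}_r(y)/r!+O\big(\eta^{r+1}(1+|y|)^C\big).$$

*For $\eta>0$, we have $D\sim\kappa^2/(2\,r!)$, and $\Lambda(f^0)$ is asymptotically normal with mean $ND$ and variance $(2+o(1))ND$.*

*Proof.* Let $X$ take the value $\mu_g^0$ with probability $\pi_g^0$. Then

$$\omega:=\log(f^0/\phi)=\tfrac12\log v-\tfrac12(v-1)y^2+\log\mathbb E\,e^{\sqrt vXy-X^2/2}.$$

This function vanishes at $\eta=0$ and is at most $C(1+|y|)$. Its $\eta$-derivatives are bounded by polynomials in $|y|$. The characteristic function of $f^0$ is $e^{-t^2/2}\{1+\kappa(it)^r/r!+O(\eta^{r+1})\}$ for fixed $t$, which identifies the Taylor coefficients and gives the expansion.

Dominated convergence gives $D=\int\phi\,(\omega e^\omega-e^\omega+1)\sim\kappa^2/(2\,r!)$, as well as $\operatorname{Var}\omega(y_i)\sim\kappa^2/r!$ and $\mathbb E|\omega(y_i)|^3=O(|\kappa|^3)$. Lyapunov's theorem completes the proof. ∎

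### A.6 Lemma S.2

*(i) For $x\ge1$, $\ \mathbb P[NH^2(\hat f)>xL^2]\le Cx^{-1/2}+CL^{-2}$.*

*(ii) On $\mathcal S^c$, both $NH^2(\hat f)$ and $\Lambda(\hat f)-\Lambda(f^0)$ are $O_P(\log^2L)$.*

*Proof.* Let $\mathcal Y=\{f^0\ge1/(NL^3)\}\subset[-2\sqrt L,2\sqrt L]$. Then $N\,\mathbb P[y_i\notin\mathcal Y]\le CL^{-2}$. Following van de Geer (2000, Chapter 4), put

$$\psi_f=\mathbb 1_{\mathcal Y}\log\frac{f+f^0}{2f^0}.$$

When all observations lie in $\mathcal Y$, concavity gives $\Lambda(f)-\Lambda(f^0)\le2\sum_i\psi_f(y_i)$. The ratio inside the logarithm is at least $1/2$, and $H(f)/4\le H((f+f^0)/2)\le H(f)$. The inequalities $\log x\le2(\sqrt x-1)$ and $|\log x|\le C|\sqrt x-1|$ for $x\ge1/2$ therefore give

$$\mathbb E\psi_f\le-H^2(f)/16+o(1/N),\qquad\mathbb E\psi_f^2\le CH^2(f).$$

The subgraphs of the $\psi_f$ belong to a single family that is definable in the real exponential field. Every such family has finite VC dimension (Wilkie, 1996; Laskowski, 1992), so the dimension is bounded uniformly in $N$ and $\eta$. For a subclass with envelope $F$, set

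$$\Psi=(1+\|F\|_\infty)\log\big(e+\sqrt N\|F\|_{L^2(f^0)}\big).$$

The maximal inequality for VC classes (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1) gives, for $\delta\ge N^{-1/2}$,

$$\mathbb E\sup_{H(f)\le\delta}\Big|\sum_i\{\psi_f(y_i)-\mathbb E\psi_f\}\Big|\le C\big(\sqrt{N\delta^2\Psi}+\Psi\big).$$

Applying Markov's inequality on the shells defined by $N\delta^2=4^jx\Psi$, $j\ge0$, yields

$$\mathbb P\Big[\sup_f\Big\{\sum_i\psi_f(y_i)+NH^2(f)/32\Big\}>x\Psi\Big]\le Cx^{-1/2}.\tag{2}$$

For mixtures with $\sigma_g\ge N^{-1-\alpha}$, we may take $F=CL$, so $\Psi\le CL^2$. Since $\Lambda(\hat f)\ge\Lambda(f^0)$, this proves (i).

For (ii), it now suffices to consider mixtures with $\sigma_g\ge s$ and $NH^2(f)\le L^3$. Fix $y\in\mathcal Y$, let $I$ be the interval of length $s$ centered at $y$, and put $d=f-f^0$. Since $f^0\le2f^0(y)$ on $I$,

$$\int_I|d|\le CH(f)\sqrt{f^0(y)}+H^2(f).$$

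The function $d$ is entire and is bounded by $C/s$ on the complex disc of radius $s$ around $y$. Its Taylor polynomial $P$ of degree $n=\lceil4L\rceil$ thus approximates it on $I$ within $N^{-2}$. Nikolskii's inequality $\sup_I|P|\le Cn^2|I|^{-1}\int_I|P|$ gives $|d(y)|\le L^C\sqrt{f^0(y)/N}$.

We may therefore take $F=C\,\mathbb 1_{\mathcal Y}\log(1+L^C/\sqrt{Nf^0})$. This envelope has $\|F\|_\infty\le C\log L$ and $\sqrt N\|F\|_{L^2(f^0)}\le L^C$. Thus $\Psi\le C\log^2L$, and (2) proves (ii). ∎

### A.7 Lemma S.3

*Let $f=\pi_1\phi_1+\pi_2\phi_2$ be a deterministic sequence of mixtures, and let $\epsilon=L^{3/2}/\sqrt N$.*

*(i) If $H(f)\le\epsilon$ and $\sigma_1\le s$, then $|\kappa|+\pi_1+|\mu_2|+|\sigma_2-1|\le C\epsilon$.*

*(ii) If $\eta>0$ and $H(f)=o(|\kappa|)$, then $(\mu_g,\sigma_g)\to(0,1)$ for both components.*

*Proof.* Write $\pi_g\phi_g/\phi=e^{Q_g}$, where $Q_g$ is a polynomial of degree at most two, or $-\infty$ if $\pi_g=0$. Recall that $\|f-f^0\|_1\le2H(f)$.

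(i) One of the intervals $[0,1]$ and $[2,3]$ has $\phi_1$-mass below $1/N$. On that interval, $\int|e^{Q_2}-f^0/\phi|\le C\epsilon$. By Markov's inequality and Lemma S.1,

$$|Q_2-\kappa\mathrm{He}_r/r!|\le C(\epsilon+\eta^{r+1})$$

on a subset of measure at least $1/2$. By the Remez inequality, the same bound holds for every coefficient of this polynomial. The coefficient of degree $r$ gives $|\kappa|\le C\epsilon$. The others then show that $Q_2$ has coefficients $O(\epsilon)$, which proves the claim.

(ii) Since $f\to\phi$ in $L^1$, any component whose weight has a positive limit is tight and uniformly integrable. Its parameters thus stay in a compact set, and identifiability forces them to converge to $(0,1)$. If the claim fails, we may therefore assume that $\pi_1\to0$, $Q_2\to0$, and $(\mu_1,\sigma_1)$ stays away from $(0,1)$.

Let $\delta=|\kappa|+\|Q_2\|$, using any norm on the coefficients. Along a subsequence, $e^{Q_1}/\delta$ converges locally in $L^1$ and almost everywhere to the polynomial

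$$P=\lim\,(\kappa\mathrm{He}_r/r!-Q_2)/\delta.$$

This polynomial is nonzero because $r>2$. Hence the quadratics $Q_1-\log\delta$ converge almost everywhere to the finite limit $\log P$, so their coefficients converge. A polynomial that equals the exponential of a quadratic is constant. The nonconstant coefficients of $Q_1$ thus tend to zero, which means $(\mu_1,\sigma_1)\to(0,1)$, a contradiction. ∎

### A.8 Lemma S.4

For an interval $I$, let $N_I$ be the number of observations in $I$, and let $n_I=\mathbb EN_I$. On a suitable probability space there is a two-sided Brownian motion $W$ such that the following event $\mathcal E$ has probability tending to one.

- **(E1)** All $|y_i|\le2\sqrt L$, and $|N_I-n_I|\le C(\sqrt{n_IL}+L)$ for every interval $I$.
- **(E2)** $N_I\le C\{1+L/\log(1/n_I)\}$ whenever $n_I\le1/3$.
- **(E3)** For every $I$, $\ N_I-n_I=\sqrt N\int_I\sqrt{f^0}\,dW-\zeta n_I/\sqrt N+O(L)$, where $\zeta=\int\sqrt{f^0}\,dW$ satisfies $|\zeta|\le\sqrt L$.
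- **(E4)** $|W(\mu+\sigma z)-W(\mu)|\le C\sqrt{\sigma L}\,(1+|z|)$ for all $z\in\mathbb R$ and $(\mu,\sigma)\in\mathcal D$.

The interval bound in (E1) is Bernstein's inequality on the grid of $1/N$-quantiles. For (E2), the expected number of $n$-point subsets lying in an interval with $n_I\le e^{-j}$ is at most $Ne^{-j(n-1)}$; take $n=1+\lceil2L/j\rceil$ and sum over $j\le\lceil2L\rceil$. Statement (E3) is the coupling of Komlós, Major and Tusnády (1975). Statement (E4) is the Brownian modulus bound, and it fails with probability $O(N^{-2})$.

*On $\mathcal E$, the following hold uniformly over $\mathcal D$.*

*(i) If $|g(z)|+|g'(z)|\le Ce^{-z^2/10}$, then $|\sum_ig(z_i)-\mathbb E\sum_ig(z_i)|\le C(\sqrt{mL}+L)$.*

*(ii) If $\sum_iw_i\ge(1-\delta)k$ with $0\le\delta=o(1)$, then $k\le C(\delta m+\sqrt{mL}+L)$.*

*(iii) If $m\le C/L$, then $k^*\le CL/\log(1/m)$.*

*Proof.* (i) Integrate by parts and apply (E1) to the intervals between $\mu$ and $\mu+\sigma z$. By (1), their expected counts are at most $m|z|\exp\{L^{-11}(1+z^2)\}$.

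(ii) Let $\vartheta=\min(\theta,1)$. The function $w=\theta h/(1+\theta h)$ is unimodal and bounded by $C\vartheta$. Moreover,

$$\mathbb E\sum_iw_i=k\Big(1-\int\phi w\Big)\le k(1-c\vartheta).$$

Apply (E1) to the level sets of $w$ and integrate over levels. The Cauchy–Schwarz inequality gives

$$\sum_iw_i\le k(1-c\vartheta)+C\sqrt{k\vartheta L}+CL.$$

Hence either $\vartheta\le C\delta$ or $k\vartheta\le CL$. Both imply the claim.

(iii) Since $m\ge N^{-C}$ and $k^*\le N$, the observations with $|z_i|>C_1\sqrt L$ contribute at most one to $\sum_iw_i$ when $C_1$ is large. The others lie in an interval with $n_I\le Cm\sqrt L\le C\sqrt m$. Apply (E2). ∎

### A.9 Lemma S.5

*Let $ND\le L^4$. Then $T_N\ge M_N-o_P(1)$. On $\mathcal S$,*

$$T_N\le G(N\hat\pi_1,\hat\mu_1,\hat\sigma_1)-a/\hat\sigma_1^2+o_P(1).$$

*Proof.* Let $\rho=L^5/\sqrt N$. By Lemma S.1,

$$f^0/\phi=1+O(\rho)\quad\text{on }|y|\le3\sqrt L.\tag{3}$$

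Work on $\mathcal E$, and consider a mixture with $(\mu_1,\sigma_1)\in\mathcal D$ and $k=N\pi_1$. Suppose that $\pi_2\phi_2/f^0=1+O(\rho)$ at every observation, and that $\sum_iw_i=k(1+O(\rho))$. Since $m\le Ns$, Lemma S.4(ii) gives $k\le C(\rho Ns+\sqrt{NsL})$. Hence $\rho k+k^2/N=o(1)$. Now

$$\Lambda(f)=\Lambda(\phi_2)+N\log(1-k/N)+\sum_i\log\Big(1+x_i\frac{f^0(y_i)}{\pi_2\phi_2(y_i)}\Big).$$

The $i$th summand differs from $\log(1+x_i)$ by $O(\rho w_i)$. Therefore

$$\Lambda(f)=\Lambda(\phi_2)+G(k,\mu_1,\sigma_1)+o(1).\tag{4}$$

For the lower bound, let $(k,\mu_1,\sigma_1)$ attain $M_N$ and let $\phi_2$ be the single-normal maximum likelihood fit. Then $\sum_iw_i=k$, and $k/N\le\rho$ by Lemma S.4(ii). So (4) applies with probability tending to one, with $\Lambda(\phi_2)=\Lambda_1$.

For the upper bound, Lemmas S.2(i) and S.3(i) show that on $\mathcal S$ the estimator satisfies $\pi_2\phi_2/f^0=1+O(\rho)$ at the observations, with probability tending to one. Its posterior probabilities for the first component equal $w_i(1+O(\rho))$ and sum to $k$. So (4) applies again, now with $\Lambda(\phi_2)\le\Lambda_1$. ∎

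### A.10 Lemma S.6

Cover $\mathcal D$ by *cells* $[\mu_0,\mu_0+\sigma_0]\times[\sigma_0,2\sigma_0]$, where $\sigma_0$ is a power of two and $\mu_0\in\sigma_0\mathbb Z$. Let $m_0=N\sigma_0f^0(\mu_0)$, and call a cell *dense* if $m_0\ge L^5$. With $c_0=\int\phi^2$, define

$$Z(\mu,\sigma)=(c_0\sigma)^{-1/2}\int\phi\Big(\frac{y-\mu}\sigma\Big)\,dW(y),\qquad Z_+=\max(Z,0).$$

*(i) On $\mathcal E$, uniformly over dense cells, $|Z|\le C\sqrt L$ and $G^*=Z_+^2/2+O(1/L)$. Moreover, $G=bZ-b^2/2+O(1/L)$ whenever $b:=k\sqrt{c_0/m}=O(\sqrt L)$.*

*(ii) For every cell and every $t\ge2$, $\ \mathbb P[\mathcal E,\ \sup_{\text{cell}}G^*\ge t]\le CJe^{-t}$, where*

$$J=\begin{cases}\sqrt t&\text{if }m_0\ge L^5,\\ L\log^2L&\text{if }1/L\le m_0<L^5,\\ \{L/\log(1/m_0)\}^{3/2}&\text{if }m_0<1/L.\end{cases}$$

*Proof.* (i) The function $h$ has total variation $O(1)$, so (E3) gives

$$\sum_ih(z_i)-m=\sqrt{m/\sigma}\int\phi\Big(\frac{y-\mu}\sigma\Big)\sqrt{\frac{f^0(\mu)}{f^0(y)}}\,dW(y)+O(\sqrt{msL}+L).$$

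Integration by parts and (E4) give $|Z|\le C\sqrt L$. Together with (1), they also show that removing the square root inside the integral changes the right side by $O(\sqrt mL^{-10})$. Thus

$$\sum_ih(z_i)-m=\sqrt{c_0m}\,\{Z+O(L^{-3/2})\}.$$

Lemma S.4(i) gives $\sum_ih^2(z_i)=c_0m\{1+O(L^{-2})\}$ and $\sum_ih^3(z_i)\le Cm$. Expanding $\log(1+\theta h)$ to second order gives the formula for $G$, since $\theta^3m=O(1/L)$. Lemma S.4(ii) places $k^*$ in the range of this formula, which gives $G^*$.

(ii) *Dense cells.* The smooth Gaussian field $Z$ has covariance

$$\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\exp\Big\{-\frac{(\mu-\mu')^2}{2(\sigma^2+\sigma'^2)}\Big\}.$$

Its law is invariant under translations of $\mu$ and joint rescalings of $(\mu,\sigma)$. Its two partial derivatives are uncorrelated, each with variance $1/(2\sigma^2)$. For a fixed compact rectangle $R$, as $b\to\infty$,

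$$\mathbb P[\sup_RZ>b]\sim(2\pi)^{-3/2}\,b\,e^{-b^2/2}\iint_R\frac{d\mu\,d\sigma}{2\sigma^2};\tag{5}$$

see Siegmund and Worsley (1995) and Adler and Taylor (2007, Theorems 12.4.2 and 14.3.3). By invariance, (5) and part (i) give the first case.

*Discretization of the other cells.* If $k^*<1/2$, then every $w_i<1/2$ and $G^*\le2\sum_iw_i-k^*<1$. So it suffices to consider dyadic ranges $k\in[k_0,2k_0]$ with $k_0\ge1/2$, up to the bounds in Lemma S.4(ii)–(iii).

Fix such a range. Put $z=(y-\mu_0)/\sigma_0$ and $\mathbf z=(1,z,z^2)^\top$, and use natural parameters:

$$k\phi_{\mu,\sigma}(y)=(k_0/\sigma_0)e^{\beta^\top\mathbf z}.$$

Then $\beta$ lies in a fixed compact box whose last coordinate ranges over $[-1/2,-1/8]$. Throughout this box, $k\asymp k_0$ and $m\asymp m_0$. The Hessian is

$$\nabla_\beta^2G=\sum_i\frac{x_i}{(1+x_i)^2}\mathbf z_i\mathbf z_i^\top-\mathbb E\sum_ix_i\mathbf z_i\mathbf z_i^\top.$$

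Dropping the first sum bounds its eigenvalues below by $-Ck_0$. When $m_0\ge L$, use instead $x/(1+x)^2\ge x-2x^2$, Lemma S.4(i), and $k_0\le C\sqrt{m_0L}$. This gives the lower bound $-Ck_0\sqrt{L/m_0}$. Hence $G+V|\beta|^2/2$ is convex on $\mathcal E$, where

$$V=Ck_0\min(1,\sqrt{L/m_0})\le CL.$$

Take a deterministic grid of mesh $c(1+V)^{-1/2}$ in the box. It has at most $C(1+V)^{3/2}$ points. A convex function on a grid box is maximized at a vertex, so the supremum of $G$ exceeds its grid maximum by at most one.

At each grid point, $\mathbb Ee^G=(1+k/N)^Ne^{-k}\le1$, so $\mathbb P[G\ge t-1]\le Ce^{-t}$. Summing over the grid and over $k_0\le CL/\log(1/m_0)$ proves the third case.

*The middle case.* Here I refine Markov's inequality in the manner of Bahadur and Ranga Rao (1960). Let $\tilde{\mathbb P}$ denote sampling from $(Nf^0+k\phi_{\mu,\sigma})/(N+k)$. Since $d\mathbb P/d\tilde{\mathbb P}\le e^{-G}$,

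$$\mathbb P[G\ge t-1]\le Ce^{-t}\sup_x\tilde{\mathbb P}[x\le G\le x+1].$$

We have $\theta\le CL^2$, so each summand $\log(1+x_i)$ lies in $[0,C\log L]$. It is at least $c\min(\theta,1)$ when $|z_i|\le1$, an event of $\tilde{\mathbb P}$-probability at least $c(m+k)/N$. It is $o(\min(\theta,1))$ when $|z_i|\ge L$, an event of $\tilde{\mathbb P}$-probability at least $1/2$. Therefore

$$\widetilde{\operatorname{Var}}\,G\ge c\min(k^2/m,k)\ge cV^2/L.$$

By the Berry–Esseen theorem, the supremum over $x$ is at most $C\sqrt L\log L/V$. Use this bound when $V>1$, and Markov's inequality otherwise. Each dyadic range then contributes at most $Ce^{-t}L\log L$, and there are $O(\log L)$ ranges. ∎

### A.11 Lemma S.7

*Let $ND\le L^4$ and $\alpha<2$. The limit in Theorem 2 holds with $M_N$ in place of $T_N$ and any near-maximizer in place of $(N\hat\pi_1,\hat\mu_1,\hat\sigma_1)$.*

*Proof.* Fix $\tau\in\mathbb R$, and say that a cell *exceeds* if $G^*-a/\sigma^2\ge t_N+\tau$ somewhere in it. Note that $e^{-t_N}\asymp\sqrt a/L$. Steps 1 and 2 bound probabilities on $\mathcal E$ through Lemma S.6(ii).

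**Step 1: cells that are not dense.** Cells with $\sigma_0<\sqrt a/L$ carry a penalty of at least $L^2/4$. There are at most $N^C$ of them, so their total exceedance probability is $o(1)$.

Any other cell that is not dense has $f^0(\mu_0)\le CL^6N^{\alpha/2-1}$, and hence $|\mu_0|\ge c\sqrt L$. By (3), for a given $\sigma_0$, each unit range of $\log m_0$ then contains at most $C/(\sigma_0\sqrt L)$ cells. Their total exceedance probability is at most

$$\frac{C\sqrt a}{L^{3/2}}\sum_{\sigma_0}\frac{e^{-a/(4\sigma_0^2)}}{\sigma_0}\Big\{L\log^3L+\sum_{j\ge\lfloor\log L\rfloor}(L/j)^{3/2}\Big\}=O\big((\log L)^{-1/2}\big),$$

because the sum over dyadic $\sigma_0$ is $O(a^{-1/2})$.

**Step 2: tightness of the scale.** Put $u=\sqrt{2a}/\sigma$ and $u_0=\sqrt{2a}/\sigma_0$. There are at most $C\sqrt L/\sigma_0$ dense cells at scale $\sigma_0$. Their total exceedance probability is at most

$$Ce^{-\tau}u_0(1+u_0)e^{-u_0^2/8},$$

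which is summable over dyadic $u_0$. We may therefore restrict attention to $u\in[\varepsilon,1/\varepsilon]$ and let $\varepsilon\downarrow0$ at the end. At these scales, the dense cells fill the range $|\mu|\le(1+o(1))\sqrt{(2-\alpha)L}$. By Lemma S.6(i), the objective there equals $Y+o(1)$, where $Y=(Z_+^2-u^2)/2$.

**Step 3: one unit interval.** Measure $\mu$ and $\sigma$ in units of $\sqrt{2a}$. The range of $\mu$ then has length $n_N\sim2\sqrt{(2-\alpha)L/(2a)}$, and the area element in (5) is $d\mu\,du/2$.

The right side of (5) is additive in $R$. So joint exceedance on two fixed rectangles with disjoint interiors has probability of smaller order than either exceedance. This remains true for distinct levels of the form $(2t_N+O(1))^{1/2}$, since their tail probabilities have the same order.

Let $I$ be a compact interval of positive values of $u$, and cut it into short pieces on which $u^2$ is nearly constant. Then (5) and the definition of $t_N$ give

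$$n_N\,\mathbb P\Big[\sup_{\mu\in[0,1],\,u\in I}Y>t_N+\tau\Big]\to e^{-\tau}\int_I2\phi(u)\,du.\tag{6}$$

**Step 4: blocking.** This step follows the usual scheme for maxima of kernel processes (Bickel and Rosenblatt, 1973). Express $\mu$ as a fraction of its half-range. Partition $[-1,1]\times[\varepsilon,1/\varepsilon]$ into finitely many rectangles $R_j$, with levels $t_N+\tau_j$. Let $\nu$ be the product of the uniform law on $[-1,1]$ and the half-normal law.

In the units of Step 3, cut the $\mu$-axis into blocks of length $L^2$ separated by gaps of length $L^{3/2}$. By (6), the gaps have total exceedance probability $o(1)$.

Within a block, the exceedance probability is asymptotic to the sum of the probabilities in (6), by Bonferroni's inequalities. Indeed, pairs of unit rectangles at bounded distance are negligible by Step 3. For the remaining pairs all correlations are at most $1/2$. Borell's inequality for the sum of the two fields then bounds each joint probability by $\exp\{-(2/3+o(1))\alpha L\}=o(L^{-4}/n_N)$.

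Finally, cut off the kernel of $Z$ smoothly beyond $|z|=L$. This makes the blocks independent. It changes $Z$ by $o(1/L)$ except when (E4) fails, which has probability $O(N^{-2})=o(1/n_N)$. Multiplying over blocks gives

$$\mathbb P\big[\sup_{R_j}Y\le t_N+\tau_j\text{ for all }j\big]\to\exp\Big\{-\sum_je^{-\tau_j}\nu(R_j)\Big\}.$$

The suprema thus converge to independent Gumbel variables with locations $\log\nu(R_j)$. Their maximum is attained at a unique index, which is independent of the maximum and has probabilities proportional to $\nu(R_j)$. Letting $\varepsilon\downarrow0$ gives the first three coordinates of the limit.

For the fourth, Lemma S.6(i) and concavity in $k$ show that a near-maximizer satisfies $k\sqrt{c_0/m}=Z+o_P(1)=(1+o_P(1))\sqrt{\alpha L}$. In the original units, $\log m=(1-\alpha/2)L-\mu^2/2+O_P(1)$, which completes the proof. ∎

### A.12 Lemma S.8

*Let $ND\le L^4$ and $\alpha>2$. The conclusions of Theorem 3 hold with $M_N$ in place of $T_N$ and any near-maximizer in place of $(N\hat\pi_1,\hat\mu_1,\hat\sigma_1)$.*

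*Proof.* **Step 1: reduction to clusters.** Now $e^{-t_N}\asymp\sqrt{aL}$. At most $C\sqrt L/(\sqrt aL^4)$ cells meet $\{\sigma\ge\sqrt aL^4\}$. Apply Lemma S.6(ii) with $t=t_N-\log L$ and $J\le CL^{3/2}$. With probability tending to one, $G^*<t_N-\log L$ on all these cells.

Let $\ell=\sqrt aL^6$, and call a nonempty set of observations of diameter at most $\ell$ a *cluster*. Since $N\ell\le N^{-c}$, (E2) bounds the size of every cluster by a constant. For $\sigma\le\sqrt aL^4$ and $k\le N$, observations outside the window $[\mu-\ell/2,\mu+\ell/2]$ contribute $o(1)$ to $G$. Expanding $\prod(1+x_i)$ over the subsets $S$ of observations in the window gives

$$e^{G-a/\sigma^2}=(1+o(1))\sum_Se^{G_S},\qquad G_S=\sum_{i\in S}\log x_i-k-a/\sigma^2.\tag{7}$$

Suppose a cluster $S$ has size $n$, mean $\bar y$, and centered sum of squares $R^2$. Then $G_S$ is maximized at $k=n$, $\mu=\bar y$, and $\sigma^2=(R^2+2a)/n$. By (3), the maximum equals $Y_S+o(1)$, where

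$$Y_S=n\log\frac{\gamma_n}{\lambda(\bar y)\sqrt{R^2+2a}},\qquad\lambda=N\phi,\qquad\gamma_n=\Big(\frac{n^3}{2\pi e^3}\Big)^{1/2}.$$

This point lies in $\mathcal D$, and $G-a/\sigma^2\ge G_S$ everywhere. Hence $M_N\ge\max_SY_S-o(1)$.

**Step 2: expected counts.** Fix $\tau$ and let $t=t_N+\tau$. The inequality $Y_S>t$ means $R^2+2a<\varrho^2$, where $\varrho=\gamma_ne^{-t/n}/\lambda(\bar y)$. Use the orthogonal coordinates formed by $\sqrt n\,\bar y$ and the residual vector. Let $\Omega_n$ be the volume of the unit ball in $\mathbb R^n$. On $|\bar y|\le2\sqrt L$, the expected number of such clusters per unit of $\bar y$ is at most

$$(1+o(1))\frac{\sqrt n}{n!}\,\gamma_n^ne^{-t}\varrho^{-n}\,\Omega_{n-1}(\varrho^2-2a)^{(n-1)/2}\,\mathbb 1[\varrho^2>2a].\tag{8}$$

Equality holds when $\varrho\le\ell/2$, because the diameter condition is then automatic.

Expression (8) is at most $Ce^{-t}/\varrho$, so the region $\varrho>\sqrt aL^2$ contributes $O(1/L)$. Call the remaining clusters with $Y_S>t$ *candidates*. They satisfy $\sqrt{2a}<\varrho\le\sqrt aL^2$, which forces

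$$\bar y^2=(2-\alpha+\alpha/n)L+O(\log L).\tag{9}$$

By Assumption 1(iii), the coefficient of $L$ is never zero. So there are no candidates with $n>\alpha/(\alpha-2)$, and each smaller $n$ gives two intervals, near $\pm q_n\sqrt L$. On these intervals $|d\bar y|=d\varrho/(\varrho|\bar y|)$. The substitution $u=\sqrt{2a}/\varrho$ gives

$$\Omega_{n-1}\int_{\sqrt{2a}}^\infty(\varrho^2-2a)^{(n-1)/2}\varrho^{-n-1}\,d\varrho=\frac{\Omega_n}{2\sqrt{2a}}.$$

Since $\sqrt n\,\gamma_n^n\Omega_n/n!=A_nq_n$, the expected number of candidates of size $n$ and a given sign tends to $e^{-\tau}A_n/(2A)$.

**Step 3: Poisson limit.** The argument is of the type introduced by Silverman and Brown (1978). At a candidate of size $n$,

$$\lambda(\bar y)\,\ell\le N^{-\alpha/(2n)}L^C\to0.$$

Hence the expected number of candidates with a further observation within distance $\ell$ is $o(1)$. So is the expected number $b_2$ of pairs of distinct overlapping candidates. The sum $b_1$ of products of candidate probabilities over overlapping index sets is $O(1/N)$.

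Indicators based on disjoint index sets are independent. In this situation, Theorem 2 of Arratia, Goldstein and Gordon (1989) bounds the total variation distance from independent Poisson variables by $C(b_1+b_2)$. The points $Y_S-t_N$, marked by size and sign, therefore converge on every half-line $(\tau,\infty)$ to independent Poisson processes with intensities $e^{-x}A_n/(2A)\,dx$. The top point is unique and has the Gumbel law. Its mark is independent of its height and has the law stated in Theorem 3.

**Step 4: identification.** By Steps 1 and 3, a near-maximizer has $\sigma\le\sqrt aL^4$ with probability tending to one. The sum (7) has a bounded number of terms, so one of them has $G_S\ge t_N-O_P(1)$. With probability arbitrarily close to one, this $S$ is a candidate at a sufficiently low fixed level. By Step 3, the window then contains no other observation.

A nonempty proper subset $S'$ of $S$ violates (9) for its own size, so $Y_{S'}-t_N\to-\infty$ in probability. Also $G_\emptyset\le0$. Thus (7) equals $(1+o_P(1))e^{G_S}$.

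It follows that $M_N=\max_SY_S+o_P(1)$, that $S$ is the top candidate with probability tending to one, and that $|\mu-\bar y|\le\ell$. The function $G_S$ depends on $k$ only through $n\log k-k$, so $k=n+o_P(1)$. If $\alpha>4$, only $n=1$ occurs, and $Y_{\{i\}}$ is increasing in $|y_i|$. ∎
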